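# Dimension-Free Efron–Stein Inequalities for Every Eigenvalue of a Random Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Hermitian matrix that is a function of independent random variables. We prove that a uniform bound on its Efron–Stein variance proxy makes each eigenvalue subgaussian about its own mean, with constants independent of the dimension and of the index of the eigenvalue. The variance of an eigenvalue is at most a constant times the geometric mean of the uniform bounds on the variance proxy and on its weak counterpart, and this estimate is optimal. We also extend Talagrand's inequality, up to universal constants, from the largest eigenvalue of a sum of bounded independent matrices to all of the eigenvalues.

## 1. Introduction

Let $\mathbf H=\mathbf H(Z)$ be a $d\times d$ Hermitian matrix that depends on independent random variables $Z_1,\dots,Z_n$. Paulin, Mackey, and Tropp [PMT16] measure the sensitivity of $\mathbf H$ to its inputs with a positive-semidefinite random matrix $\mathbf V$, the *variance proxy*. When $\mathbf V\preccurlyeq\sigma^2\mathbf I$, their matrix Efron–Stein inequalities give
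$$
\mathbb P\{\|\mathbf H-\mathbb E\mathbf H\|\ge t\}\le 2d\,e^{-t^2/(4\sigma^2)}. \tag{1.1}
$$
Hence the $k$th largest eigenvalue $\lambda_k(\mathbf H)$ typically lies within about $\sigma\sqrt{\log d}$ of $\lambda_k(\mathbb E\mathbf H)$. The logarithm is necessary here, even for diagonal matrices.

This deviation has two parts: the bias $\mathbb E\lambda_k(\mathbf H)-\lambda_k(\mathbb E\mathbf H)$, and the fluctuation of $\lambda_k(\mathbf H)$ about its own mean. *Can the dimension enter the fluctuation?*

For the extreme eigenvalues it cannot, because the Rayleigh principle reduces the question to scalar Efron–Stein inequalities. Interior eigenvalues are neither convex nor concave, and the scalar argument breaks down. For example, let $\mathbf H$ be diagonal with an odd number $n$ of independent random signs as entries. Then $\mathbf V=\mathbf I$, but the middle eigenvalue is the majority function, whose scalar variance proxy has mean of order $\sqrt n$.

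Nevertheless, the answer is no for every eigenvalue. If $\mathbf V\preccurlyeq\sigma^2\mathbf I$ for all values of the inputs, then
$$
\mathbb P\{|\lambda_k(\mathbf H)-\mathbb E\lambda_k(\mathbf H)|\ge t\}\le 2e^{-ct^2/\sigma^2}
\quad\text{for each }k,
$$
where $c>0$ is universal. If the weak variance proxy, defined in Section 3, is uniformly bounded by $\sigma_*^2\le\sigma^2$, then
$$
\operatorname{Var}\lambda_k(\mathbf H)\le C\sigma_*\sigma .
$$
The geometric mean is attained by a matrix Rademacher series (Proposition 9.1).

These statements form Theorem 3.2. They follow from a moment inequality, Theorem 3.1, that allows random variance proxies. As an application, we obtain a Talagrand inequality for each eigenvalue of a sum of bounded independent matrices (Theorem 5.1).

**Remark 1.1 (Prior Work).** For symmetric matrices with bounded independent entries, Alon, Krivelevich, and Vu [AKV02] showed that $\lambda_k$ concentrates on the scale $k$, and Meckes [Mec04] improved the scale to $\sqrt k$. Gittens and Tropp [GT11] treat interior eigenvalues of independent sums, with a prefactor that depends on $k$ or $d$. The nonlinear bounds of [ABY20, HT21] concern the spectral norm and retain the factor $d$ in (1.1).

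For independent sums, Brailovskaya and van Handel [BvH24] locate the spectrum as a set, and they prove concentration for the norm of the resolvent. Such information does not track an eigenvalue with a given index, which could jump across a gap in the spectrum. We are not aware of an earlier bound that is free of both $k$ and $d$ under the hypothesis $\mathbf V\preccurlyeq\sigma^2\mathbf I$, even for diagonal matrices.

### 1.1. Technical Approach

Suppose that $\lambda_k$ can lie on either side of a long interval. A smoothed count of the eigenvalues above the midpoint must then vary by an amount comparable to the number of eigenvalues inside the interval. On the other hand, a localized trace inequality shows that only eigenvalues inside the interval contribute to the increments of this count, and each contributes little. These two facts are incompatible once we control the number of eigenvalues in the interval. We obtain that control from Ky Fan's minimum principle.

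To reach small probabilities, we replace a rare event by a nearby probability measure whose density changes slowly. The estimate for this change of measure adapts the semigroup argument of Otto and Villani [OV00]. As in [PMT16], exchangeability lets us divide each increment between its two endpoints.

## 2. Notation and Preliminaries from Matrix Analysis

The letters $C$ and $c$ denote positive universal constants that may change from line to line. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For a real random variable, $\|\xi\|_p:=(\mathbb E|\xi|^p)^{1/p}$. We write $\langle x\rangle:=\min\{1,\max\{0,x\}\}$ for truncation to $[0,1]$.

Let $\mathbb H^d$ be the space of $d\times d$ Hermitian matrices, with the semidefinite order $\preccurlyeq$. The eigenvalues of $\mathbf A\in\mathbb H^d$ are $\lambda_1(\mathbf A)\ge\dots\ge\lambda_d(\mathbf A)$, and they are always counted with multiplicity. Fix a Borel choice of corresponding orthonormal eigenvectors $u_i(\mathbf A)$.

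We use three classical facts [Bha97].

* *Weyl's inequality.* $|\lambda_k(\mathbf A)-\lambda_k(\mathbf B)|\le\|\mathbf A-\mathbf B\|$.
* *Ky Fan's principle.* The sum of the $M$ smallest eigenvalues of $\mathbf A$ is the minimum of $\sum_{i=1}^M x_i^*\mathbf Ax_i$ over orthonormal vectors $x_1,\dots,x_M$.
* *The Daleckii–Krein formula.* If $\varphi$ is smooth and $(\mu_a,x_a)$ are orthonormal eigenpairs of $\mathbf A+s\mathbf\Delta$, then
$$
\frac{d^2}{ds^2}\operatorname{tr}\varphi(\mathbf A+s\mathbf\Delta)
=\sum_{a,b}\frac{\varphi'(\mu_a)-\varphi'(\mu_b)}{\mu_a-\mu_b}\,|x_a^*\mathbf\Delta x_b|^2. \tag{2.1}
$$
The quotient means $\varphi''(\mu_a)$ when $\mu_a=\mu_b$.

## 3. Efron–Stein Inequalities for Eigenvalues

### 3.1. Setup

Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates and take values in a product $\mathcal Z$ of Polish spaces. Obtain $Z^{(j)}$ from $Z$ by replacing $Z_j$ with an independent copy. Conditional expectations given $Z=z$ are integrals over this copy, so they are defined at every $z\in\mathcal Z$.

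Let $\mathbf H:\mathcal Z\to\mathbb H^d$ be bounded and measurable, and put $\mathbf\Delta_j:=\mathbf H(Z^{(j)})-\mathbf H(Z)$. The variance proxy of [PMT16] is
$$
\mathbf V:=\frac12\sum_{j=1}^n\mathbb E[\mathbf\Delta_j^2\mid Z].
$$
We also need the *weak variance proxy* and a *quartic proxy*:
$$
v:=\sup_{\|u\|=1}\frac12\sum_{j=1}^n\mathbb E\big[(u^*\mathbf\Delta_ju)^2\mid Z\big],
\qquad
w:=\sup_{\|u\|=1}\frac12\sum_{j=1}^n\mathbb E\big[\|\mathbf\Delta_ju\|^4\mid Z\big].
$$
Let $\operatorname{dist}(z,z')$ be the number of coordinates where $z$ and $z'$ differ. For each natural number $m$, define the deterministic *increment modulus*
$$
\omega(m):=\sup\{\|\mathbf H(z)-\mathbf H(z')\|:\operatorname{dist}(z,z')\le m\}.
$$
The definitions imply
$$
v\le\|\mathbf V\|,\qquad w\le\omega(1)^2\,\|\mathbf V\|,\qquad \omega(\ell m)\le\ell\,\omega(m)\quad(\ell=1,2,\dots). \tag{3.1}
$$
We abbreviate $\lambda_k:=\lambda_k(\mathbf H(Z))$.

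### 3.2. The Polynomial Inequality

**Theorem 3.1 (Polynomial Efron–Stein for Eigenvalues).** *In the setting of Section 3.1, for each index $k$ and each natural number $p\ge1$,*
$$
\|\lambda_k-\mathbb E\lambda_k\|_p\le C\Big[(p\,\|v\|_p)^{1/2}+(p\,\|w\|_p)^{1/4}+\omega(p)\Big]. \tag{3.2}
$$
*In particular,*
$$
\|\lambda_k-\mathbb E\lambda_k\|_p\le C\Big[\sqrt p\,\big(\mathbb E\|\mathbf V\|^p\big)^{1/(2p)}+\omega(p)\Big]. \tag{3.3}
$$

We prove this result in Section 8.2.

### 3.3. The Exponential Inequality

A uniform bound on the weak variance proxy controls the increment modulus, which then drops out.

**Theorem 3.2 (Exponential Efron–Stein for Eigenvalues).** *In the setting of Section 3.1, let $0<\sigma_*\le\sigma$. Assume that $v\le\sigma_*^2$ and $\|\mathbf V\|\le\sigma^2$ at every point of $\mathcal Z$. For each index $k$ and all $t\ge0$,*
$$
\mathbb P\{|\lambda_k-\mathbb E\lambda_k|\ge t\}
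\le2\exp\left(-c\min\Big\{\frac{t^2}{\sigma_*^2},\ \frac{t^4}{\sigma_*^2\sigma^2}\Big\}\right). \tag{3.4}
$$
*Furthermore,*
$$
\operatorname{Var}\lambda_k\le C\sigma_*\sigma
\qquad\text{and}\qquad
\mathbb P\{|\lambda_k-\mathbb E\lambda_k|\ge t\}\le2e^{-ct^2/\sigma^2}. \tag{3.5}
$$

The proof is in Section 8.3. By (3.1), the choice $\sigma_*=\sigma$ is always allowed.

### 3.4. Rectangular Matrices

The singular values of a rectangular matrix $\mathbf B$ are the leading eigenvalues of its Hermitian dilation $\left[\begin{smallmatrix}\mathbf 0&\mathbf B\\ \mathbf B^*&\mathbf 0\end{smallmatrix}\right]$. Both theorems therefore apply to each singular value, with the proxies computed for the dilation.

## 4. Examples: Bounded Differences and Bounded Entries

Under the hypothesis of the matrix bounded difference inequality [PMT16], each eigenvalue obeys a bound of scalar form.

**Corollary 4.1 (Bounded Differences for Eigenvalues).** *In the setting of Section 3.1, let $\mathbf A_1,\dots,\mathbf A_n\in\mathbb H^d$ be fixed. Assume that $(\mathbf H(z)-\mathbf H(z'))^2\preccurlyeq\mathbf A_j^2$ whenever $z$ and $z'$ differ only in coordinate $j$. Then, for each $k$ and all $t\ge0$,*
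$$
\mathbb P\{|\lambda_k-\mathbb E\lambda_k|\ge t\}\le2e^{-ct^2/\sigma^2},
\quad\text{where}\quad \sigma^2:=\Big\|\sum\nolimits_j\mathbf A_j^2\Big\|.
$$

*Proof.* The hypothesis gives $\|\mathbf V\|\le\sigma^2/2$ everywhere. Apply (3.5). ∎

The diagonal case concerns order statistics. Suppose that each of $d$ functions satisfies a bounded difference condition, with its own constants whose squares sum to at most one. Then the $k$th largest of the $d$ values is subgaussian with a universal constant.

**Corollary 4.2 (Bounded Independent Entries).** *Let $\mathbf H$ be a real symmetric $d\times d$ matrix whose entries on and above the diagonal are independent. Suppose that each entry lies in a fixed interval of length two. Then $\operatorname{Var}\lambda_k\le C\sqrt d$ for every $k$.*

*Proof.* Write $\mathbf H=\mathbf A_0+\sum_{a\le b}Z_{ab}\mathbf A_{ab}$ with $Z_{ab}\in[-1,1]$. Here $\mathbf A_{aa}=e_ae_a^*$, and $\mathbf A_{ab}=e_ae_b^*+e_be_a^*$ for $a<b$. We have $\sum\mathbf A_{ab}^2=d\,\mathbf I$, and $\sum(u^*\mathbf A_{ab}u)^2\le2$ for each unit vector $u$. Thus $\|\mathbf V\|\le2d$ and $v\le4$. Apply (3.5) with $\sigma_*=2$ and $\sigma=2\sqrt d$. ∎

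**Remark 4.3 (Related Work).** For this model, [Mec04] gives a variance of order $\min\{k,d+1-k\}$. Corollary 4.2 is stronger except for about $\sqrt d$ indices at each edge. We do not claim that $\sqrt d$ is optimal for this model. Under assumptions on the means and variances of the entries, rigidity estimates give much more [EYY12].

## 5. Application: Sums of Independent Random Matrices

The largest eigenvalue of an independent sum is the supremum of an empirical process, so it satisfies Talagrand's inequality [Tal96]. The other eigenvalues are not suprema, but they satisfy a bound of the same form.

**Theorem 5.1 (Talagrand's Inequality for Every Eigenvalue).** *Let $\mathbf Y_1,\dots,\mathbf Y_n\in\mathbb H^d$ be independent and centered, with $\|\mathbf Y_j\|\le L$. Fix $\mathbf A_0\in\mathbb H^d$, and set $\mathbf X:=\sum_j\mathbf Y_j$ and $\lambda_k:=\lambda_k(\mathbf A_0+\mathbf X)$. Define*
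$$
\nu:=\sup_{\|u\|=1}\sum\nolimits_j\mathbb E(u^*\mathbf Y_ju)^2+L\,\mathbb E\|\mathbf X\|.
$$
*For each $k$ and all $t\ge0$,*
$$
\mathbb P\{|\lambda_k-\mathbb E\lambda_k|\ge t\}\le2\exp\left(\frac{-ct^2}{\nu+Lt}\right).
$$

*Proof.* Take $Z_j=\mathbf Y_j$, with values in the ball of radius $L$. Then $\omega(p)\le2Lp$. Introduce
$$
\xi_1:=\sup_{\|u\|=1}\sum\nolimits_j(u^*\mathbf Y_ju)^2,
\qquad
\xi_2:=\sup_{\|u\|=1}\sum\nolimits_j\|\mathbf Y_ju\|^2=\Big\|\sum\nolimits_j\mathbf Y_j^2\Big\|.
$$
Since the summands are centered, $v\le\frac12(\xi_1+\mathbb E\xi_1)$ and $\|\mathbf V\|\le\frac12(\xi_2+\mathbb E\xi_2)$.

Each $\xi_i/L^2$ is a supremum of sums of independent terms in $[0,1]$, so it is self-bounding. Hence $\log\mathbb Ee^{\xi_i/L^2}\le(e-1)\,\mathbb E\xi_i/L^2$ by [BLM13, Thm. 6.12]. It follows that $\mathbb P\{\xi_i\ge2\,\mathbb E\xi_i+sL^2\}\le e^{-s}$, and so
$$
\|\xi_i\|_p\le2\,\mathbb E\xi_i+pL^2.
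$$

Let $\varepsilon_j$ be independent random signs. Symmetrization and the contraction principle [LT91, Lem. 6.3 and Thm. 4.12] yield
$$
\mathbb E\xi_1\le\sup_{\|u\|=1}\sum\nolimits_j\mathbb E(u^*\mathbf Y_ju)^2+CL\,\mathbb E\Big\|\sum\nolimits_j\varepsilon_j\mathbf Y_j\Big\|\le C\nu.
$$
Jensen's inequality, symmetrization, and the Hoffmann-Jørgensen inequality [LT91, Thm. 6.20] yield
$$
\mathbb E\xi_2\le\mathbb E\Big\|\sum\nolimits_j\varepsilon_j\mathbf Y_j\Big\|^2\le4\,\mathbb E\|\mathbf X\|^2\le C\,(\mathbb E\|\mathbf X\|+L)^2.
$$
Using (3.1), we conclude that $\|v\|_p\le C(\nu+pL^2)$ and $\|w\|_p\le C(\nu^2+pL^4)$. Theorem 3.1 gives
$$
\|\lambda_k-\mathbb E\lambda_k\|_p\le C(\sqrt{p\nu}+Lp).
$$
Apply Markov's inequality with $p=\lfloor c\,t^2/(\nu+Lt)\rfloor$. When this integer is zero, the claim is trivial after adjusting the constant. ∎

## 6. Smooth Changes of Measure

We turn to the proofs of the main theorems. This section contains the probabilistic part of the argument, which does not involve matrices.

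**Definition 6.1 (Smooth Tilt).** Let $t\ge1$ be a natural number. A *smooth tilt of order $t$* is a measurable function $f:\mathcal Z\to(0,e^t]$ such that $\mathbb Ef(Z)=1$ and
$$
f(z)\le e\,f(z')\quad\text{whenever }\operatorname{dist}(z,z')\le1.
$$
We write $\mathbb E_f\,g:=\mathbb E[f(Z)g(Z)]$, and $\mathbb P_f$ is the associated probability.

### 6.1. Approaching a Rare Event

**Lemma 6.2.** *Let $S\subset\mathcal Z$ be a Borel set with $\mathbb P\{Z\in S\}>e^{-t}$. There are a compact set $S_0\subset S$ and a smooth tilt $f$ of order $t$ for which*
$$
\mathbb P_f\{\operatorname{dist}(Z,S_0)\le4t\}\ge\tfrac34.
$$

*Proof.* By inner regularity, choose a compact set $S_0\subset S$ with probability at least $e^{-t}$. The function $\delta(z):=\operatorname{dist}(z,S_0)$ is Borel because its sublevel sets are closed. Put $f:=e^{-\delta}/\mathbb Ee^{-\delta}$. Since $\mathbb Ee^{-\delta}\ge e^{-t}$, this is a smooth tilt of order $t$. Moreover,
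$$
0\le\mathbb E[f\log f]=-\mathbb E_f\,\delta-\log\mathbb Ee^{-\delta}\le t-\mathbb E_f\,\delta.
$$
Markov's inequality completes the proof. ∎

### 6.2. Concentration under a Smooth Tilt

The next lemma applies to functions whose increments can be split between the two endpoints.

**Lemma 6.3.** *Let $g:\mathcal Z\to\mathbb R$ and $a:\mathcal Z^2\to\mathbb R_+$ be bounded and measurable. Assume that*
$$
|g(z)-g(z')|\le a(z,z')+a(z',z)\quad\text{whenever }\operatorname{dist}(z,z')\le1. \tag{6.1}
$$
*Put $\Gamma:=\frac12\sum_j\mathbb E[a(Z,Z^{(j)})^2\mid Z]$. For each smooth tilt $f$ of order $t$ and each $p\ge1$,*
$$
\mathbb E_f|g-\mathbb Eg|\le9\,\big(t\,e^{t/p}\,\|\Gamma\|_p\big)^{1/2}.
$$

*Proof.* Abbreviate $F=F(Z)$ and $F^{(j)}=F(Z^{(j)})$ for any function $F$. Let $(P_s)_{s\ge0}$ be the semigroup that resamples each coordinate independently with probability $1-e^{-s}$. Its generator is bounded, and its Dirichlet form is
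$$
\mathcal E(F,G)=\frac12\sum\nolimits_j\mathbb E\big[(F-F^{(j)})(G-G^{(j)})\big].
$$
Put $f_s:=P_sf$. If we apply the same resampling to two neighboring points, they remain neighbors or coincide. Therefore each $f_s$ is a smooth tilt of order $t$. Also, $f_s\ge e^{-n}$, and $f_s\to1$ uniformly as $s\to\infty$.

*Entropy dissipation.* Define $D(s):=\mathbb E[f_s\log f_s]$ and $I(s):=\mathcal E(f_s,\log f_s)$, so that $D'=-I$. We claim that $D\le I$. Indeed, entropy is subadditive over independent coordinates [BLM13, Ch. 4]. By Jensen's inequality, the entropy of $f_s$ in one coordinate is at most the covariance of $f_s$ and $\log f_s$ in that coordinate. The expected sum of these covariances is $I$.

While $D>0$, it follows that $\sqrt I\le I/\sqrt D=-2(\sqrt D)'$. If $D$ reaches zero, then $I$ vanishes from that time on. Thus
$$
\int_0^\infty\sqrt{I(s)}\,ds\le2\sqrt{D(0)}\le2\sqrt t. \tag{6.2}
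$$

*Interpolation.* The function $G:=|g-\mathbb Eg|$ also satisfies (6.1). Since $(Z,Z^{(j)})$ is exchangeable, Cauchy–Schwarz gives
$$
|\mathcal E(f_s,G)|\le\sum\nolimits_j\mathbb E\big[|f_s-f_s^{(j)}|\,a(Z,Z^{(j)})\big]
\le\Big(\sum\nolimits_j\mathbb E\frac{(f_s-f_s^{(j)})^2}{f_s}\Big)^{1/2}\big(2\,\mathbb E[f_s\Gamma]\big)^{1/2}.
$$
For positive numbers, $(x-y)^2\le\max\{x,y\}\,(x-y)(\log x-\log y)$. Because $f_s^{(j)}\le ef_s$, the first factor is at most $\sqrt{2eI(s)}$. For the second factor, Jensen's inequality gives
$$
\mathbb E[f_s\Gamma]\le(\mathbb E[f_s\Gamma^p])^{1/p}\le e^{t/p}\|\Gamma\|_p.
$$
Together with (6.2), these estimates imply
$$
\mathbb E_fG-\mathbb EG=\int_0^\infty\mathcal E(f_s,G)\,ds\le4\sqrt e\,\big(t\,e^{t/p}\|\Gamma\|_p\big)^{1/2}.
$$
Finally, the scalar Efron–Stein inequality and (6.1) give $(\mathbb EG)^2\le\mathcal E(g,g)\le4\,\mathbb E\Gamma$. The lemma follows because $4\sqrt e+2<9$. ∎

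## 7. Regular Spectral Statistics

We now construct the functions to which Lemma 6.3 will be applied. This section is deterministic. For $\mathbf A,\mathbf B\in\mathbb H^d$, define
$$
q_i(\mathbf A,\mathbf B):=|u_i^*(\mathbf B-\mathbf A)u_i|+\|(\mathbf B-\mathbf A)u_i\|^2,
\quad\text{where }u_i=u_i(\mathbf A).
$$

**Definition 7.1 (Regular Statistic).** A Borel function $\Psi:\mathbb H^d\to[0,1]$ is *$K$-regular* if there are Borel weights $\gamma_i(\mathbf A)\ge0$ with $\sum_i\gamma_i(\mathbf A)\le K$ such that
$$
|\Psi(\mathbf B)-\Psi(\mathbf A)|\le\sum\nolimits_i\gamma_i(\mathbf A)\,q_i(\mathbf A,\mathbf B)+\sum\nolimits_i\gamma_i(\mathbf B)\,q_i(\mathbf B,\mathbf A)
$$
whenever $\|\mathbf B-\mathbf A\|\le1$.

### 7.1. A Cutoff for the Local Number of Eigenvalues

**Lemma 7.2 (Cutoff).** *For each $s\in\mathbb R$ and each natural number $M\ge1$, there is a $6$-regular function $\chi$ with two properties.*

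1. *If $\mathbf A$ has at most $M/3$ eigenvalues in $[s-3,s+3]$, then $\chi(\mathbf A)=1$.*
2. *If $\mathbf A$ has at least $M$ eigenvalues in $[s-2,s+2]$, then $\chi(\mathbf A)=0$.*

*Proof.* If $M>d$, take $\chi\equiv1$. Otherwise, let $J(\mathbf A)$ index the $M$ eigenvalues closest to $s$, breaking ties by index. Define
$$
r(\mathbf A):=\frac1M\sum_{i\in J(\mathbf A)}(\lambda_i(\mathbf A)-s)^2
\qquad\text{and}\qquad
\chi(\mathbf A):=\langle r(\mathbf A)-4\rangle.
$$
In the first case $r(\mathbf A)\ge6$, and in the second case $r(\mathbf A)\le4$. This proves both properties.

To check regularity, we may assume by symmetry that $\chi(\mathbf B)>\chi(\mathbf A)$. Then $r(\mathbf A)<5$. Put $\mathbf\Delta:=\mathbf B-\mathbf A$, and apply Ky Fan's principle to $(\mathbf B-s\mathbf I)^2$ with the vectors $u_i=u_i(\mathbf A)$ for $i\in J(\mathbf A)$. We obtain
$$
\chi(\mathbf B)-\chi(\mathbf A)\le r(\mathbf B)-r(\mathbf A)
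\le\frac1M\sum_{i\in J(\mathbf A)}\Big[2(\lambda_i(\mathbf A)-s)\,u_i^*\mathbf\Delta u_i+\|\mathbf\Delta u_i\|^2\Big].
$$
Set $\gamma_i(\mathbf A):=(1+2|\lambda_i(\mathbf A)-s|)/M$ when $i\in J(\mathbf A)$ and $r(\mathbf A)<5$, and set $\gamma_i(\mathbf A):=0$ otherwise. By Cauchy–Schwarz, these weights sum to at most $1+2\sqrt5<6$. ∎

### 7.2. The Localized Mean Value Trace Inequality

Fix, once and for all, a smooth nondecreasing function $\varphi:\mathbb R\to[0,1]$ with
$$
\varphi(-2)=0,\qquad\varphi(-1)=\tfrac14,\qquad\varphi(1)=\tfrac34,\qquad\varphi(2)=1.
$$
Put $C_\varphi:=\max\{\sup|\varphi'|,\ 4\sup|\varphi''|\}$.

**Lemma 7.3 (Localized Mean Value Trace Inequality).** *If $\|\mathbf B-\mathbf A\|\le1$, then*
$$
|\operatorname{tr}\varphi(\mathbf B)-\operatorname{tr}\varphi(\mathbf A)|
\le C_\varphi\sum_{i:\,|\lambda_i(\mathbf A)|\le4}q_i(\mathbf A,\mathbf B).
$$

The proof is in Appendix A. It matters that distant eigenvalues contribute nothing to the right-hand side. A small contribution from each of them would bring back the dimension.

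### 7.3. A Statistic That Locates the $k$th Eigenvalue

Let $N_+(\mathbf A)$ and $N_-(\mathbf A)$ count the eigenvalues of $\mathbf A$ in $[-1,5]$ and $[-5,1]$, respectively. Define
$$
T(\mathbf A):=\operatorname{tr}\varphi(\mathbf A)-k+\tfrac12.
$$
For either choice of sign,
$$
\pm\lambda_k(\mathbf A)>5\quad\text{implies}\quad\pm T(\mathbf A)\ge\tfrac14\big(N_\pm(\mathbf A)+1\big). \tag{7.1}
$$
Indeed, if $\lambda_k(\mathbf A)>5$, the first $k$ eigenvalues contribute $k$ to the trace, and each eigenvalue in $[-1,5]$ adds at least $1/4$. If $\lambda_k(\mathbf A)<-5$, only the first $k-1$ eigenvalues contribute, and $N_-(\mathbf A)$ of them contribute at most $3/4$ each.

**Lemma 7.4.** *Fix a natural number $M\ge1$ and a sign $\theta\in\{\pm1\}$. Let $\chi_\pm$ be the cutoffs from Lemma 7.2 with $s=\pm2$. Then*
$$
\Psi:=\chi_+\,\chi_-\,h,\quad\text{where}\quad h:=\langle12\,\theta\,T/M\rangle,
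$$
*is $K$-regular with $K:=12+24C_\varphi$.*

*Proof.* All three factors take values in $[0,1]$. Hence
$$
|\Psi(\mathbf B)-\Psi(\mathbf A)|\le\sum_\pm|\chi_\pm(\mathbf B)-\chi_\pm(\mathbf A)|+\chi_+(\mathbf A)\chi_-(\mathbf A)\,|h(\mathbf B)-h(\mathbf A)|.
$$
Lemma 7.2 handles the sum with weights totaling at most $12$. The last term vanishes unless $\mathbf A$ has fewer than $M$ eigenvalues in each of $[0,4]$ and $[-4,0]$. In that case, Lemma 7.3 bounds it using fewer than $2M$ weights, each equal to $12C_\varphi/M$. ∎

## 8. Proofs of the Efron–Stein Inequalities

### 8.1. The Distance between Two Quantiles

**Proposition 8.1.** *In the setting of Section 3.1, let $t,p\ge1$ be natural numbers, and put $\tau:=te^{t/p}$. If $\mathbb P\{\lambda_k\le\alpha\}>e^{-t}$ and $\mathbb P\{\lambda_k\ge\beta\}>e^{-t}$, then*
$$
\beta-\alpha\le C_0\Big[(\tau\|v\|_p)^{1/2}+(\tau\|w\|_p)^{1/4}+\omega(t)\Big],
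$$
*where $C_0$ is a universal constant.*

*Proof.* We may assume that $\mathbf H$ is not constant. Let $K$ be the constant from Lemma 7.4, and put $\varepsilon:=1/40$. Define
$$
\rho:=\frac{18K}{\varepsilon}\Big[(\tau\|v\|_p)^{1/2}+(\tau\|w\|_p)^{1/4}\Big]+\omega(4t)>0.
$$
Since $\omega(4t)\le4\omega(t)$, it suffices to prove that $\beta-\alpha\le12\rho$. Suppose otherwise, and rescale the matrix:
$$
\mathbf W(z):=\frac1\rho\Big(\mathbf H(z)-\frac{\alpha+\beta}2\,\mathbf I\Big).
$$
All spectral statistics below are evaluated at $\mathbf W=\mathbf W(Z)$.

*Step 1: Two tilts.* Apply Lemma 6.2 to the events $\{\lambda_k\ge\beta\}$ and $\{\lambda_k\le\alpha\}$. Call the tilted probabilities $\mathbb P_+$ and $\mathbb P_-$, with expectations $\mathbb E_\pm$. On the two events, we have $\lambda_k(\mathbf W)>6$ and $\lambda_k(\mathbf W)<-6$, respectively. A change in at most $4t$ coordinates moves $\mathbf W$ by at most one in norm. By Weyl's inequality,
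$$
\mathbb P_\pm\{\pm\lambda_k(\mathbf W)>5\}\ge\tfrac34. \tag{8.1}
$$

*Step 2: Regular statistics cannot distinguish the tilts.* Let $\Phi$ be any $K$-regular function, with weights $\gamma_i$. Because $\rho\ge\omega(1)$, the function $g=\Phi\circ\mathbf W$ satisfies (6.1) with
$$
a(z,z'):=\sum\nolimits_i\gamma_i(\mathbf W(z))\,q_i(\mathbf W(z),\mathbf W(z')).
$$
Write $\gamma_i=\gamma_i(\mathbf W)$ and $u_i=u_i(\mathbf W)$. By Cauchy–Schwarz,
$$
a(Z,Z^{(j)})^2\le2K\sum\nolimits_i\gamma_i\left[\frac{(u_i^*\mathbf\Delta_ju_i)^2}{\rho^2}+\frac{\|\mathbf\Delta_ju_i\|^4}{\rho^4}\right].
$$
The weights and the vectors depend only on $Z$. We may therefore condition on $Z$ and sum over $j$ to obtain
$$
\Gamma\le2K^2\,(v/\rho^2+w/\rho^4).
$$
The choice of $\rho$ gives $\tau\|\Gamma\|_p\le(\varepsilon/9)^2$. Lemma 6.3 now yields
$$
\mathbb E_\pm|\Phi-\mathbb E\Phi|\le\varepsilon. \tag{8.2}
$$
The inner expectation is taken under the original law, so it is the same for both tilts.

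*Step 3: Choosing the cutoffs.* Let $m_\pm$ be an integer median of $N_\pm$ under $\mathbb P_\pm$. Choose the sign $\theta$ so that $m_\theta=\max\{m_+,m_-\}$, and put $M:=3(m_\theta+1)$. These choices are deterministic. Form $\chi_\pm$, $h$, and $\Psi$ as in Lemma 7.4.

By Lemma 7.2, $\chi_+=1$ on the event $\{N_+\le m_+\}$, which has $\mathbb P_+$-probability at least $1/2$. Thus (8.2) forces $1-\mathbb E\chi_+\le2\varepsilon$. The same argument under $\mathbb P_-$ gives $1-\mathbb E\chi_-\le2\varepsilon$. Using (8.2) again,
$$
\mathbb E_\theta[1-\chi_+\chi_-]\le\mathbb E_\theta[1-\chi_+]+\mathbb E_\theta[1-\chi_-]\le6\varepsilon. \tag{8.3}
$$

*Step 4: The contradiction.* Consider the event
$$
E:=\{\theta\lambda_k(\mathbf W)>5\}\cap\{N_\theta\ge m_\theta\}.
$$
By (8.1), $\mathbb P_\theta(E)\ge1/4$. On $E$, the bound (7.1) gives $\theta T\ge M/12$, so $h=1$ and $\Psi=\chi_+\chi_-$. Hence (8.2) and (8.3) imply
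$$
\tfrac14(1-\mathbb E\Psi)\le\mathbb E_\theta[\mathbb 1_E(1-\Psi)]+\mathbb E_\theta|\Psi-\mathbb E\Psi|\le7\varepsilon.
$$
Under the other tilt, (8.1) and (7.1) show that $\theta T<0$ with probability at least $3/4$. On that event $\Psi=0$, so (8.2) gives $\frac34\,\mathbb E\Psi\le\varepsilon$.

Together, these bounds give $1\le28\varepsilon+\frac43\varepsilon<1$, a contradiction. ∎

### 8.2. Proof of Theorem 3.1

Let $\Theta$ denote the bracket in (3.2). If $\Theta=0$, then $\mathbf H$ is constant, so assume that $\Theta>0$. Let $m$ be a median of $\lambda_k$, and put $b_\ell:=C_0\,\ell\,e^{\ell/2}\,\Theta$ for $\ell=0,1,2,\dots$.

For $\ell\ge1$, apply Proposition 8.1 with $t=\ell p$ and with $\alpha$ or $\beta$ equal to $m$. This is allowed because $1/2>e^{-t}$. Here $\tau=\ell e^\ell p$ and $\omega(t)\le\ell\,\omega(p)$, so
$$
\mathbb P\{|\lambda_k-m|>b_\ell\}\le2e^{-\ell p}.
$$
The same bound is trivial for $\ell=0$. Since
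$$
|\lambda_k-m|\le\sum_{\ell\ge0}b_{\ell+1}\,\mathbb 1\{|\lambda_k-m|>b_\ell\},
$$
Minkowski's inequality gives
$$
\|\lambda_k-\mathbb E\lambda_k\|_p\le2\|\lambda_k-m\|_p\le4\sum_{\ell\ge0}b_{\ell+1}e^{-\ell}\le C\Theta.
$$
This proves (3.2). The bound (3.3) follows from (3.1) and the inequality $\sqrt{xy}\le(x+y)/2$. ∎

### 8.3. Proof of Theorem 3.2

We first bound the increment modulus.

**Lemma 8.2.** *If $v\le\sigma_*^2$ at every point of $\mathcal Z$, then $\omega(m)\le6\sigma_*\sqrt m$ for each $m\ge1$.*

*Proof.* Fix a unit vector $u$, and put $g:=u^*\mathbf Hu$. For a set $I$ of coordinates, let $g_I$ be the function obtained by integrating out those coordinates. Jensen's inequality gives $\sum_j(g-g_{\{j\}})^2\le2\sigma_*^2$ everywhere. Integrate out the coordinates in $I$, and use Jensen's inequality again to obtain
$$
\sum_{j\notin I}(g_I-g_{I\cup\{j\}})^2\le2\sigma_*^2\quad\text{everywhere.}
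$$

Suppose that $z$ and $z'$ agree outside a set $J$ with $|J|\le m$. For each proper subset $I$ of $J$, the last display provides an index $j\in J\setminus I$ with
$$
|g_I(z)-g_{I\cup\{j\}}(z)|\le\sqrt2\,\sigma_*\,|J\setminus I|^{-1/2}.
$$
Starting from $I=\emptyset$, add such indices one at a time. This gives
$$
|g(z)-g_J(z)|\le\sqrt2\,\sigma_*\sum_{i=1}^mi^{-1/2}\le2\sqrt2\,\sigma_*\sqrt m.
$$
The same estimate holds at $z'$, and $g_J(z)=g_J(z')$. Take the supremum over $u$, and note that $4\sqrt2<6$. ∎

Lemma 8.2 and (3.1) give $w\le36\sigma_*^2\sigma^2$. Theorem 3.1 therefore yields
$$
\|\lambda_k-\mathbb E\lambda_k\|_p\le C\big[\sigma_*\sqrt p+\sqrt{\sigma_*\sigma}\;p^{1/4}\big]. \tag{8.4}
$$
The variance bound is the case $p=2$. For (3.4), apply Markov's inequality with $p$ equal to the integer part of a small multiple of the minimum in the exponent. If this integer is zero, the bound is trivial after adjusting the constant. Finally, the right-hand side of (8.4) is at most $2C\sigma\sqrt p$, which gives the subgaussian tail in (3.5). ∎

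## 9. Complements

### 9.1. The Geometric Mean Is Optimal

Each eigenvalue of a matrix Gaussian series $\mathbf A_0+\sum_jg_j\mathbf A_j$ has variance at most $\sup_{\|u\|=1}\sum_j(u^*\mathbf A_ju)^2$, by Weyl's inequality and the Gaussian Poincaré inequality. One might expect the weak variance to suffice for random signs too. It does not.

In the next two examples, $n$ is even and $Z$ is uniform on $\{\pm1\}^n$. We put
$$
S:=\sum\nolimits_jZ_j
\qquad\text{and}\qquad
B:=\Big\{y\in\{\pm1\}^n:\sum\nolimits_jy_j\le0\Big\}.
$$
Then $\operatorname{dist}(Z,B)=S_+/2$, where $S_+:=\max\{S,0\}$. By the Paley–Zygmund inequality, a sum of $m$ independent signs is at least $\sqrt m/2$ with probability at least $3/32$.

**Proposition 9.1.** *For each even $n$, there are a series $\mathbf H(Z)=\mathbf A_0+\sum_jZ_j\mathbf A_j$ with $v=1$ and $\|\mathbf V\|=n$, and an index $k$, such that*
$$
\|\lambda_k-\mathbb E\lambda_k\|_p\ge c\,(np)^{1/4}\quad\text{for }p=1,\dots,n.
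$$

*Proof.* Take $k:=|B|$, and define
$$
\mathbf H(z):=\bigoplus_{y\in B}\begin{bmatrix}0&(z-y)^*\\ z-y&\mathbf 0\end{bmatrix}.
$$
For each $x\in\mathbb R^n$, we have $\|\sum_jx_j\mathbf A_j\|=\|x\|$, so $v=1$. Also, $\|\mathbf V\|=\|\sum_j\mathbf A_j^2\|=n$.

The block indexed by $y$ has eigenvalues $\pm\|z-y\|$ and zeros. Therefore
$$
\lambda_k=\min_{y\in B}\|Z-y\|=\sqrt{2S_+}.
$$
Split the coordinates into $p$ groups, each of size at least $n/(2p)$. Applying the Paley–Zygmund bound to each group gives $\mathbb P\{S\ge\sqrt{np/8}\}\ge(3/32)^p$. Hence $\|\lambda_k\|_p\ge c(np)^{1/4}$.

Since $\lambda_k=0$ with probability at least $1/2$, we have $\mathbb E\lambda_k\le2\|\lambda_k-\mathbb E\lambda_k\|_1$. It follows that $\|\lambda_k\|_p\le3\|\lambda_k-\mathbb E\lambda_k\|_p$. ∎

Thus the second term in (8.4) is attained throughout the range $p\le\sigma^2/\sigma_*^2$ where it dominates. The first term is attained by a long scalar Rademacher sum.

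### 9.2. General Lipschitz Statistics Depend on the Dimension

Each eigenvalue is $1$-Lipschitz for the spectral norm, but Theorem 3.2 does not extend to all such functions.

Let $m$ be even, and put $n:=m^2$. Let $\mathbf H(z)$ be diagonal with entries $x^*z/\sqrt m$, where $x$ ranges over the vectors in $\{0,\pm1\}^n$ with exactly $m$ nonzero entries. Then $\mathbf V=\mathbf I$ and $2^m\le d\le(2n)^m$. Moreover,
$$
\|\mathbf H(z)-\mathbf H(y)\|=\frac2{\sqrt m}\min\{m,\operatorname{dist}(z,y)\}.
$$
The $1$-Lipschitz function $\Phi(\mathbf A):=\min_{y\in B}\|\mathbf A-\mathbf H(y)\|$ therefore satisfies
$$
\Phi(\mathbf H(Z))=\min\{2m,S_+\}/\sqrt m.
$$
This variable vanishes with probability at least $1/2$, and it is at least $\sqrt m/2$ with probability at least $3/32$. Its variance is at least $cm$, which is at least a constant times $\log d/\log\log d$.

### 9.3. An Open Question

When the variance proxy is random, Theorem 3.1 retains the deterministic term $\omega(p)$. Our proof needs a uniform bound on the increments in order to apply Lemma 7.3. We do not know whether
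$$
\operatorname{Var}\lambda_k\le C\,\mathbb E\|\mathbf V\|
$$
holds with no such term.

## Appendix A. The Localized Mean Value Trace Inequality

*Proof of Lemma 7.3.* Put $\mathbf\Delta:=\mathbf B-\mathbf A$ and $F(s):=\operatorname{tr}\varphi(\mathbf A+s\mathbf\Delta)$. Let $J:=\{i:|\lambda_i(\mathbf A)|\le4\}$, and let $\mathbf Q$ be the orthogonal projection onto the span of $u_i=u_i(\mathbf A)$ for $i\in J$. Since $\varphi'$ vanishes outside $[-2,2]$,
$$
|F'(0)|=\Big|\sum\nolimits_i\varphi'(\lambda_i(\mathbf A))\,u_i^*\mathbf\Delta u_i\Big|
\le\sup|\varphi'|\sum_{i\in J}|u_i^*\mathbf\Delta u_i|. \tag{A.1}
$$

Fix $s\in[0,1]$, and let $(\mu_a,x_a)$ be orthonormal eigenpairs of $\mathbf A+s\mathbf\Delta$. The divided difference in (2.1) is bounded by $\sup|\varphi''|$. It vanishes when both eigenvalues lie outside $[-2,2]$. Therefore
$$
|F''(s)|\le2\sup|\varphi''|\sum_{a:\,|\mu_a|\le2}\|\mathbf\Delta x_a\|^2. \tag{A.2}
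$$

We pass from these eigenvectors to those of $\mathbf A$ by the argument behind the Davis–Kahan theorem [DK70]. Suppose that $|\mu_a|\le2$. We have $(\mathbf A-\mu_a\mathbf I)x_a=-s\mathbf\Delta x_a$. On the range of $\mathbf I-\mathbf Q$, the eigenvalues of $\mathbf A-\mu_a\mathbf I$ have magnitude at least two. Hence
$$
\|(\mathbf I-\mathbf Q)x_a\|\le\tfrac12\|\mathbf\Delta x_a\|.
$$
Because $\|\mathbf\Delta\|\le1$,
$$
\|\mathbf\Delta x_a\|\le\|\mathbf\Delta\mathbf Qx_a\|+\|(\mathbf I-\mathbf Q)x_a\|\le\|\mathbf\Delta\mathbf Qx_a\|+\tfrac12\|\mathbf\Delta x_a\|.
$$
Thus $\|\mathbf\Delta x_a\|\le2\|\mathbf\Delta\mathbf Qx_a\|$. The vectors $x_a$ are orthonormal, so
$$
\sum_{a:\,|\mu_a|\le2}\|\mathbf\Delta x_a\|^2\le4\operatorname{tr}(\mathbf Q\mathbf\Delta^2\mathbf Q)=4\sum_{i\in J}\|\mathbf\Delta u_i\|^2. \tag{A.3}
$$

Taylor's theorem gives $|F(1)-F(0)|\le|F'(0)|+\frac12\sup_{0\le s\le1}|F''(s)|$. Insert (A.1), (A.2), and (A.3) to complete the proof. ∎
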